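# Momentum and Its Mean Age

Claude

*Autonomous unpublished manuscript*

**A shorter proof of the certified-direction rate behind Echelon**

## Abstract

The convergence theory of the Echelon optimizer rests on one theorem. It bounds the average gradient norm of any constant-step method whose directions have bounded norm and are aligned with the momentum, for a smooth objective that is bounded below and for gradient noise bounded in the dual norm. The existing proof derives a recursion for the momentum's tracking error, bounds that error by induction, and passes the bound through a perturbation lemma. We replace these three steps by one application of sublinearity, and obtain the same constants under the same hypotheses. The momentum enters only through the mean age of the gradients it averages, so the proof also covers Nesterov momentum and every convex combination of past gradients with bounded mean age. We deduce the rate for Echelon under its original assumptions on the frame, the head and the tail. The ingredients are elementary and have precedents. The contribution is a shorter argument.

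## 1 Introduction

Muon [6] moves a weight matrix along an approximate polar factor of its momentum. Echelon, introduced by Jain [5], saves work by orthogonalizing a low-rank head and rescaling the rest. Its analysis uses two properties of the resulting direction: it has bounded norm, and it is aligned with the momentum. The main theorem of [5], its Theorem 1, turns these properties into a convergence rate. Theorem 2 there specializes the rate to Echelon.

This note proves both theorems from their definitions. Each step has bounded length, so a gradient observed $k$ steps ago differs from the current gradient by at most the noise plus a constant times $k$. Momentum is an average of such gradients, and the failure of a direction to align with a vector is a sublinear function of that vector. The failure at the current gradient is therefore controlled by the average of $k$. The factor $\mu/(1-\mu)$ in the theorem is this average, the mean of a geometric distribution.

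**Contributions.**

- **The general rate** (Section 4.1). A proof of [5, Theorem 1] at full strength, with no tracking-error recursion and no auxiliary lemma.
- **The rate for Echelon** (Section 4.2). A proof of [5, Theorem 2], under its own hypotheses, in which the alignment follows from one identity used twice.
- **Other momentum rules** (Sections 3.2 and 4.3). With the other hypotheses unchanged, the bound holds for any average of bounded mean age. It also holds for the Nesterov rule in Echelon's code, which the proofs in [5] leave out.

**Table 1.** The two proofs side by side.

| Step | In [5] | Here |
|---|---|---|
| Momentum | Error recursion, bounded by induction | Read off the weights and their mean |
| Alignment with the true gradient | Perturbation lemma, applied to the error bound | Inequality (7), which also handles noise and drift |
| Descent and telescoping | Standard | The same |
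| Echelon's alignment | Trace identities and a nuclear-norm lemma | Identity (9), used twice |
| Echelon's norm | Orthogonality of head and tail | The same |

**Organization.** Section 2 recalls the usual proof. Section 3 states the theorems and Section 4 proves them. Sections 5 and 6 cover limitations and related work.

## 2 Background: how the rate is usually proved

Write $g_t$ for the true gradient, $\hat g_t$ for the observed one, and $m_{t+1}=\mu m_t+(1-\mu)\hat g_{t+1}$ for the momentum. The standard analysis, as in Cutkosky and Mehta [3], follows the tracking error $e_t=m_t-g_t$ through the recursion

$$e_{t+1}=\mu e_t+\mu(g_t-g_{t+1})+(1-\mu)(\hat g_{t+1}-g_{t+1}).$$

The simplest earlier proof of the certified-direction rate that we know is the one in [5, Appendix D], and it takes this route. It shows by induction that the norm of $e_t$ stays below the fixed point of the corresponding scalar recursion. A second lemma converts alignment with $m_t$ into approximate alignment with $g_t$. A descent inequality with an error term is then telescoped. We use none of these lemmas.

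## 3 Theory: a rate governed by the mean age

### 3.1 Setting and definitions

The setting is that of the formal statements in [5]. Let $E$ be a real vector space with a bilinear pairing and two seminorms $N$ and $D$ such that

$$|\langle v,y\rangle|\le D(v)\,N(y). \tag{1}$$

Let $f:E\to\mathbb R$ be bounded below by $f_{\rm low}$ and *$L$-smooth*. This means that $L\ge0$ and that a map $\nabla f:E\to E$ satisfies, for all $x,y$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2N(y-x)^2, \tag{2}$$

$$D(\nabla f(y)-\nabla f(x))\le L\,N(y-x). \tag{3}$$

Both inequalities are part of the definition in [5]. The iterates are $x_{t+1}=x_t-\eta d_t$ for $t\ge0$, with $\eta>0$. We put $g_t=\nabla f(x_t)$ and assume that the observed gradients satisfy $D(\hat g_t-g_t)\le\sigma$. These assumptions are in force throughout.

For $\alpha>0$ and $\beta\ge0$, a direction $d$ is *$(\alpha,\beta)$-certified for $m$* if

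$$\alpha D(m)\le\langle m,d\rangle\qquad\text{and}\qquad N(d)\le\beta .$$

We say that $m_t$ has *mean age at most $A$* if

$$m_t=\sum_{k=0}^t w_k\,\hat g_{t-k},\qquad w_k\ge0,\qquad\sum_k w_k=1,\qquad\sum_k k\,w_k\le A. \tag{4}$$

The weights may depend on $t$ and on the run in any way.

### 3.2 Main theorems

**Theorem 1 (Certified-direction rate).** *Suppose that, for every $t$, the vector $m_t$ has mean age at most $A$ and $d_t$ is $(\alpha,\beta)$-certified for $m_t$. Then for every integer $T\ge1$,*

$$\frac1T\sum_{t<T}D(g_t)\le\frac{f(x_0)-f_{\rm low}}{\alpha\eta T}+\frac{L\eta\beta^2}{2\alpha}+\frac{\alpha+\beta}{\alpha}\,\bigl(AL\eta\beta+\sigma\bigr). \tag{5}$$

*The exponential average $m_0=\hat g_0$, $m_{t+1}=\mu m_t+(1-\mu)\hat g_{t+1}$, with $0\le\mu<1$, has mean age at most $A=\mu/(1-\mu)$.*

For the exponential average, (5) is exactly [5, Theorem 1]. Other choices include the uniform average of the last $\min(n,t+1)$ observations, with $A=(n-1)/2$, and a single observation at most $n$ steps old, with $A=n$.

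For Echelon, take $E=\mathbb R^{s\times l}$ and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. Let $N$ be the spectral norm $\|\cdot\|_2$, and let $D$ be the nuclear norm

$$\|X\|_*=\sup_{\|Z\|_2\le1}\langle X,Z\rangle .$$

Inequality (1) holds by this definition. We write $\|X\|_F^2=\langle X,X\rangle$.

**Theorem 2 (Rate for Echelon).** *Let every $m_t$ have mean age at most $A$, and let $0<\alpha\le\alpha_h$. Given $U_t\in\mathbb R^{s\times r}$ with $U_t^\top U_t=I$, a matrix $P_t\in\mathbb R^{r\times l}$ and a scale $\tau_t>0$, define the head, the tail and the direction by*

$$H_t=U_t^\top m_t,\qquad R_t=m_t-U_tH_t,\qquad d_t=U_tP_t+R_t/\tau_t .$$

*Assume that at every step:*

- *(a) $\|P_t\|_2\le1$ and $\|R_t\|_2\le\tau_t$;*
- *(b) $\alpha_h\|H_t\|_*\le\langle H_t,P_t\rangle$;*
- *(c) $\alpha_h\|R_t\|_*-\|R_t\|_F^2/\tau_t\le(\alpha_h-\alpha)\|m_t\|_*$.*

*Then (5) holds with $\beta=\sqrt2$.*

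For the exponential average, this is [5, Theorem 2].

**Corollary 3 (Nesterov momentum).** *In either theorem, replace the mean-age hypothesis by the rule*

$$b_{-1}=0,\qquad b_t=\mu b_{t-1}+\hat g_t,\qquad m_t=\hat g_t+\mu b_t,\qquad 0\le\mu<1,$$

*and keep the other hypotheses. Then the conclusion holds with $A=\mu^2/(1-\mu)$.*

This is the momentum rule of [5, Algorithm 1], started from a zero buffer.

## 4 Proofs: sublinearity in place of tracking

### 4.1 The certified-direction rate

*Proof of Theorem 1.* Fix $t$ and measure misalignment with $d_t$ by

$$\varphi(v)=\alpha D(v)-\langle v,d_t\rangle .$$

This is a seminorm minus a linear form, so it is subadditive and positively homogeneous. The certificate and (1) give $\varphi(m_t)\le0$ and $\varphi\le(\alpha+\beta)D$.

In $k$ steps the iterate moves by at most $k\eta\beta$ in $N$. By (3) and the noise bound,

$$D(g_t-\hat g_{t-k})\le kL\eta\beta+\sigma. \tag{6}$$

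Now apply $\varphi$ to $g_t=m_t+\sum_k w_k(g_t-\hat g_{t-k})$:

$$\alpha D(g_t)-\langle g_t,d_t\rangle\;\le\;\varphi(m_t)+\sum_k w_k\,\varphi(g_t-\hat g_{t-k})\;\le\;(\alpha+\beta)(AL\eta\beta+\sigma). \tag{7}$$

Taking $x=x_t$ and $y=x_{t+1}$ in (2) gives

$$\langle g_t,d_t\rangle\le\frac{f(x_t)-f(x_{t+1})}{\eta}+\frac{L\eta\beta^2}{2}. \tag{8}$$

Add (7) and (8), average over $t<T$, use $f(x_T)\ge f_{\rm low}$, and divide by $\alpha$. This is (5).

The exponential average, written out with the convention $0^0=1$, is

$$m_t=\sum_{k<t}(1-\mu)\mu^k\,\hat g_{t-k}+\mu^t\hat g_0 .$$

Its weights are the law of $\min(K,t)$, where $\Pr(K=k)=(1-\mu)\mu^k$ for $k\ge0$. Its mean age is therefore at most $\mathbb EK=\mu/(1-\mu)$. ∎

### 4.2 Echelon is certified

*Proof of Theorem 2.* Drop the index $t$. By Theorem 1, it suffices to show that $d$ is $(\alpha,\sqrt2)$-certified for $m$.

Since $U^\top U=I$, we have $U^\top R=0$. For $v\in\mathbb R^l$, Pythagoras and (a) give

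$$|dv|^2=|Pv|^2+|Rv|^2/\tau^2\le2|v|^2 ,$$

where $|\cdot|$ is the Euclidean norm. Hence $\|d\|_2\le\sqrt2$.

Since $m=UH+R$, every $Z\in\mathbb R^{s\times l}$ satisfies

$$\langle m,Z\rangle=\langle H,U^\top Z\rangle+\langle R,Z\rangle. \tag{9}$$

First take the supremum over $\|Z\|_2\le1$. As $\|U^\top Z\|_2\le\|Z\|_2$, this gives $\|m\|_*\le\|H\|_*+\|R\|_*$.

Next take $Z=d$. From $U^\top R=0$ we get $U^\top d=P$ and $\langle R,d\rangle=\|R\|_F^2/\tau$. Then (b) and (c) give

$$\langle m,d\rangle=\langle H,P\rangle+\frac{\|R\|_F^2}{\tau}\;\ge\;\alpha_h\bigl(\|H\|_*+\|R\|_*\bigr)-(\alpha_h-\alpha)\|m\|_*\;\ge\;\alpha\|m\|_* .\qquad∎$$

### 4.3 Nesterov momentum is a younger average

*Proof of Corollary 3.* Writing out the rule gives

$$(1-\mu)m_t=\sum_{k=0}^tq_k\,\hat g_{t-k},\qquad q_0=1-\mu^2,\qquad q_k=(1-\mu)\mu^{k+1}\quad(k\ge1).$$

The sequence $(q_k)_{k\ge0}$ is a probability distribution with mean $\mu^2/(1-\mu)$. The event $k\le t$ has positive probability because $q_0>0$. Conditioning on it cannot raise the mean, since every discarded value exceeds every retained one. So a positive multiple of $m_t$ has mean age at most $\mu^2/(1-\mu)$.

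A direction certified for $m_t$ is certified for every positive multiple of $m_t$, so Theorem 1 applies. The certificate in Section 4.2 did not depend on how $m_t$ was formed, so the claim for Echelon follows too. ∎

## 5 Limitations

- *Size of the gain.* The earlier proof is already short once translated from Lean, so the gain is modest, and simplicity is partly a matter of judgment. We remove the error sequence, its three-term recursion and the invariant that the induction maintains. We still expand the momentum and use the mean of a geometric distribution. The properties of $\varphi$ come from the same two facts as the perturbation lemma: the triangle inequality and (1).
- *Echelon's hypotheses.* Conditions (a)–(c) are assumed, as in [5]. That report finds that its training code usually violates (a). Corollary 3 removes the mismatch in the momentum rule only.
- *Noise and arithmetic.* As in [5], the noise bound is worst-case, the step size is constant and the arithmetic is exact. With $\eta\propto T^{-1/2}$ and the other parameters fixed, the bound (5) is $O(T^{-1/2})$ plus the floor $(\alpha+\beta)\sigma/\alpha$. Inequality (7) does not exploit cancellation between independent errors.
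- *Scope.* Our proofs have not been machine-checked. We do not revisit the results of [5] on polishing, Newton–Schulz iterations, flop counts or spiked spectra.

## 6 Related work

**The theorem.** The notion of a certified direction used here and the exponential-average cases of Theorems 1 and 2 are taken from Jain [5]. The Pythagorean bound and the head–tail split of the alignment also come from that report. Section 4.2 only shortens their verification.

**Tracking-error proofs.** The combination of a descent inequality with an error recursion appears in Cutkosky and Mehta [3] for normalized SGD. Kovalev [7] and Pethick et al. [10] treat general norms, and Shulgin et al. [11] allow inexact directions. Choudhury et al. [2] and Peng, Wang and Yu [9] already combine inexact orthogonalization with Nesterov momentum. These papers work with stochastic noise models, and we do not reprove their results. Our step (8) and the telescoping are the standard ones from this literature.

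**Momentum as delay.** Expanding the momentum into past gradients and comparing them with the current gradient is a known device. It appears in the analysis of Signum by Bernstein et al. [1] and in that of Adam by Défossez et al. [4]. These are the closest precedents we know for (6). Mitliagkas et al. [8] show that geometrically distributed staleness acts as momentum in expectation, and we read that correspondence in the other direction. Zmushko et al. [12] analyze Muon-type methods under fixed delays.

**What this note adds.** We apply the sublinear misalignment $\varphi$ directly to the expanded momentum. This handles noise, drift and inexact alignment in the single inequality (7), with the constants of [5]. The inequality never refers to a recursion, which is why it covers every average of the form (4).

## 7 Conclusion

For a smooth objective that is bounded below, with bounded noise and a constant step, the certified-direction rate is the time average of the sum of (7) and (8). The bound depends on the momentum rule only through its mean age. That age is at most $\mu/(1-\mu)$ for the exponential average and, after normalization, at most $\mu^2/(1-\mu)$ for Nesterov's rule.

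## References

[1] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed Optimisation for Non-Convex Problems. arXiv:1802.04434, 2018.

[2] S. Choudhury, X. Cheng, M. Takáč, S. Na, and M. Kolar. Muon with Nesterov Momentum: Heavy-Tailed Noise and (Randomized) Inexact Polar Decomposition. arXiv:2605.06884, 2026.

[3] A. Cutkosky and H. Mehta. Momentum Improves Normalized SGD. arXiv:2002.03305, 2020.

[4] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A Simple Convergence Proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022. arXiv:2003.02395.

[5] T. Jain. The Echelon Optimizer. Evolving Machines report, version 2, November 16, 2026.

[6] K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[7] D. Kovalev. Understanding Gradient Orthogonalization for Deep Learning via Non-Euclidean Trust-Region Optimization. arXiv:2503.12645, 2025.

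[8] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. Asynchrony begets Momentum, with an Application to Deep Learning. arXiv:1605.09774, 2016.

[9] H. Peng, H. Wang, and Y. Yu. Convergence of Practical Muon with Finite Newton–Schulz Iterations and Nesterov Momentum. arXiv:2609.39595, 2026.

[10] T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training Deep Learning Models with Norm-Constrained LMOs. arXiv:2502.07529, 2025.

[11] E. Shulgin, S. Alrashed, F. Orabona, and P. Richtárik. Beyond the Ideal: Analyzing the Inexact Muon Update. arXiv:2510.19933, 2025.

[12] P. Zmushko, E. Petrov, N. Abdullaev, M. Khrushchev, and S. Horváth. One-Step Gradient Delay is Not a Barrier for Large-Scale Asynchronous Pipeline Parallel LLM Pretraining. arXiv:2606.30634, 2026.
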